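# Sensitivity of pruned sigmoid networks and polynomial lower bounds on the hidden layer for parity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper bounds from below the size to which a feedforward network with one hidden layer can be pruned. Consider a tanh or logistic network with $p$ binary inputs and $q$ hidden nodes, whose nonzero hidden weights exceed a fixed pruning threshold. We prove that its decision has average sensitivity at most $\mathrm{poly}(q)\sqrt{p\ln p}$. No upper bound on any weight and no classification margin is assumed. The same conclusion holds for floating-point hidden weights with unlimited exponents, and for arbitrary real weights when the transfer function is arctan, erf or GELU. Consequently, such a network needs $p^{\Omega(1)}$ hidden nodes to classify even 51% of the patterns of the $p$-bit parity problem. To our knowledge, the best earlier bound for tanh networks with unbounded weights was logarithmic, and it applied only to exact classification. The results follow from a general inequality that reduces sensitivity on the cube to counting sign changes on a line.

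**Keywords:** Feedforward neural networks, Pruning, Parity problem, Average sensitivity, Lower bounds

## Background

Pruning methods train an oversized network and then delete its small weights (Reed 1993). The smoothing $L_{1/2}$ penalty was designed for this purpose (Wu et al. 2014). Fan et al. (2016) combine it with adaptive momentum, prove convergence, and test it on a tanh network for the parity problem. Their stated aim is a small hidden layer. A convergence theorem does not say how small that layer can become, and this has been unknown even for parity.

About $p/2$ sigmoid nodes suffice for $p$-bit parity (Sontag 1992; Setiono 1997). With a specially designed transfer function, two nodes suffice for every $p$ (Stork and Allen 1992), and this function can even be an analytic sigmoid (Sontag 1992). A lower bound must therefore use more than the shape or smoothness of the transfer function.

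Three kinds of lower bounds are available. First, a hyperplane cuts only an $O(p^{-1/2})$ fraction of the edges of the cube (O'Neil 1971), so parity needs $\Omega(\sqrt p)$ hard threshold nodes. A sigmoid node can change its value along every edge, and the argument does not apply to it.

Second, rational approximation gives nearly linear bounds (Paturi and Saks 1994; Siu et al. 1994). For sigmoids it needs bounded weights and a margin, as does simulation by threshold circuits (Maass et al. 1991). Without these assumptions, the hidden nodes may cancel far below the approximation error. Li et al. (2026) give further bounds for sigmoid circuits with small weights. They also study depth two with unbounded parameters, where they estimate how large the parameters need to be.

Third, VC dimension gives polynomial lower bounds for arbitrary weights (DasGupta and Schnitger 1996; Koiran 1996; Karpinski and Macintyre 1997). It applies to functions with many distinct restrictions, whereas parity has only two on any set of inputs.

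For tanh networks with unbounded weights, one can clear denominators to obtain a sum of $2^q$ exponentials. Descartes' rule of signs, used as in Basu et al. (2008), then gives $q\ge\log_2(p+1)$ for exact parity. We know of no better earlier bound.

In this paper the logarithm is replaced by a power of $p$ for every pruned network, however it was trained. We obtain this from a bound on average sensitivity that holds for all functions such a network computes. For monotone functions, sensitivity is a sum of correlations with the inputs, a fact that underlies the bounds for halfspaces and their intersections (Gotsman and Linial 1994; Kane 2014). Our main idea is to recover a similar formula without monotonicity, by correlating each input with a running count of sign changes. We then prove two new bounds on the sign changes of a sum of logistic functions.

The next section describes the networks. The theorems are stated in "Sensitivity results" and applied in "The parity problem". "Conclusions" records what remains open, and the proofs are in the "Appendix".

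## Pruned networks and average sensitivity

### The network

The input is $\xi\in\{-1,1\}^p$, with $p\ge2$. Hidden node $i$, for $1\le i\le q$, has *hidden weights* $w_{i1},\dots,w_{ip}$, a bias $b_i$ and an output weight $w_{i0}$. Let $v_k=(w_{1k},\dots,w_{qk})^T$ collect the weights leaving input $k$. For a transfer function $g$ and $y\in\mathbb R^q$, put

$$\Phi(y)=b_0+\sum_{i=1}^q w_{i0}\,g(y_i+b_i),\qquad H(y)=\operatorname{sgn}\Phi(y),\tag{1}$$

where $\operatorname{sgn}t=1$ for $t\ge0$ and $-1$ otherwise. The decision of the network is

$$h(\xi)=H\Big(\sum_{k=1}^p\xi_kv_k\Big).\tag{2}$$

A monotone transfer function at the output node, followed by a threshold, gives the same class of decisions. We write $\sigma(z)=1/(1+e^{-z})$ for the logistic function, so that $\tanh z=2\sigma(2z)-1$.

### Average sensitivity

Let $\xi$ be uniformly random, and let $\xi^{(k)}$ be $\xi$ with its $k$-th entry negated. The average sensitivity of $h$ is

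$$\mathrm{AS}(h)=\sum_{k=1}^p\mathbb P\big(h(\xi)\ne h(\xi^{(k)})\big).\tag{3}$$

It equals $p$ for parity and has order $\sqrt p$ for majority. Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences.

## Sensitivity results

The first theorem makes no use of the form (1).

**Theorem 1** *Let $H:\mathbb R^q\to\{-1,1\}$ be any function, let $v_1,\dots,v_p\in\mathbb R^q$, and define $h$ by (2). Suppose that*

*(a) for every $y\in\mathbb R^q$ and every $k$, the sequence $H(y+2tv_k)$, $t\in\mathbb Z$, changes value at most $D$ times;*

*(b) the array $\big(H(y-2tv_k)\big)_{1\le k\le p,\ 0\le t\le p}$ takes at most $\Pi$ values as $y$ ranges over $\mathbb R^q$.*

*Then*

$$\mathrm{AS}(h)\le D\big(1+\sqrt{2p\ln\Pi}\big).\tag{4}$$

Since $\Pi$ enters through its logarithm, the exponential estimates of real algebraic geometry are sufficient for it. Only the one-dimensional quantity $D$ needs a polynomial bound. We obtain one under each of the following alternative assumptions.

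(A1) $g$ is tanh or logistic, and every hidden weight is zero or has absolute value at least $\delta$, where $0<\delta\le1$.

(A2) $g$ is tanh or logistic, and every hidden weight has the form $n2^j$, with integers $n,j$ and $|n|<2^r$, where $r\ge1$.

(A3) $g$ is arctan, erf, or the GELU function $z\big(1+\operatorname{erf}(z/\sqrt2)\big)/2$.

Every tanh or logistic network satisfies (A1) after pruning at threshold $\delta$. Integer hidden weights of any size satisfy it with $\delta=1$. Assumption (A2) describes floating-point numbers with $r$ significant bits and unlimited exponents. Under (A3) the hidden weights are arbitrary. In all three cases the biases and output weights are arbitrary real numbers.

**Theorem 2** *Let $h$ be given by (1) and (2).*

*(i) Under (A1),* $\displaystyle \mathrm{AS}(h)\le(2q)^C\,\frac{\ln(2/\delta)}{\delta}\,\sqrt{p\ln p}$.

*(ii) Under (A2),* $\mathrm{AS}(h)\le C\,2^rq^{3/2}\sqrt{p\ln p}$.

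*(iii) Under (A3),* $\mathrm{AS}(h)\le C\big(q^3+q^{3/2}\sqrt{\ln p}\big)\sqrt p$.

The dependence on $p$ is optimal up to the logarithm. To see this, let $q\le\sqrt p$ and make all hidden weights equal to a large power of two. Then $q$ sigmoid nodes compute a function of $\sum_k\xi_k$ that changes at $q$ central levels. Its average sensitivity is at least $cq\sqrt p$.

## The parity problem

**Corollary 1** *Fix $\varepsilon>0$. Suppose that the network agrees with $p$-bit parity on at least a fraction $\frac12+\varepsilon$ of the inputs. As $p\to\infty$,*

*(i) $q\ge p^{c}$ under (A1), provided that $\delta\ge p^{-0.49}$;*

*(ii) $q=\Omega\big((4^{-r}p/\ln p)^{1/3}\big)$ under (A2);*

*(iii) $q=\Omega(p^{1/6})$ under (A3).*

*Proof* For each $k$, both $\xi$ and $\xi^{(k)}$ are classified correctly with probability at least $2\varepsilon$. Their decisions then differ, so $\mathrm{AS}(h)\ge2\varepsilon p$. Apply Theorem 2. $\square$

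Thus no choice of penalty, momentum or initialization can prune such a network for parity to polylogarithmic size. In contrast, a cascade of $O(\log p)$ sigmoid nodes computes parity by extracting the binary digits of the number of positive inputs. The exponential advantage of the cascade therefore persists when the shallow network has unbounded weights.

Under (A3) we also obtain a bound independent of $p$.

**Corollary 2** *Assume (A3). Negate each entry of a uniform input independently with probability $\rho\in(0,\frac12]$. The decision changes with probability at most $Cq^3\sqrt{\rho\ln(1/\rho)}$.*

*Proof* We use the reduction of Peres (2004). The probability is nondecreasing on $[0,\frac12]$, so we may replace $\rho$ by $1/m$, where $m=\lfloor1/\rho\rfloor$. Choose $\xi$ uniformly, assign its entries independently to $m$ equally likely groups, and multiply group $l$ by a new input $z_l\in\{-1,1\}$. This gives a network with $m$ inputs that satisfies (A3). Negating one random $z_l$ negates the original entries independently with probability $1/m$. The required probability is therefore the expected average sensitivity of the new network divided by $m$. Apply Theorem 2(iii). $\square$

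By the polynomial regression method of Kalai et al. (2008), these networks can be learned agnostically under the uniform distribution, to excess error $\varepsilon$, in time $p^{\mathrm{poly}(q/\varepsilon)}$, whatever their weights.

## Conclusions

A pruned sigmoid network with one small hidden layer is only slightly more sensitive than a single threshold node, even if its weights are unbounded. In particular, the smallest pruned hidden layer for parity grows polynomially with the number of inputs.

Two questions are not settled here. First, our exponents do not match the linear upper bound, and we have not optimized the one in Corollary 1(i). Second, for tanh and logistic nodes we do not cover hidden weights that are both arbitrarily small and given to unlimited precision. Theorem 1 and Step 2 below reduce that case to a polynomial bound on the sign changes of a sum of $q$ logistic functions of one variable.

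## Appendix

We use three published results.

**Lemma 1** (Warren 1968; Goldberg and Jerrum 1995) *Any $m\ge q$ real polynomials of degree at most $d$ in $q$ variables have at most $(8edm/q)^q$ sign vectors in $\{-,0,+\}^m$.*

**Lemma 2** *(a)* (Khovanskii 1991; Gabrielov and Vorobjov 2004) *Let $f_1,\dots,f_s$ be analytic on $\mathbb R^q$. Suppose that each first partial derivative of $f_j$ is a polynomial of degree at most 3 in $y,f_1,\dots,f_j$. Then the common zero set of finitely many polynomials of degree at most 2 in $y,f_1,\dots,f_s$ has at most $2^{C(s+q)^2}$ connected components.*

*(b)* (Karpinski and Macintyre 1997; Anthony and Bartlett 1999, Chapter 7) *Let $F_1,\dots,F_m$ be smooth on $\mathbb R^q$. Suppose that every common level set of at most $q$ of them has at most $\Lambda\ge1$ components. Then $(\operatorname{sgn}F_l(y))_{l\le m}$ takes at most $\Lambda(m+1)^q$ values.*

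**Lemma 3** (Kalai et al. 2010) *A nonzero linear combination of $n$ Gaussian densities on $\mathbb R$ with distinct variances has at most $2n-2$ zeros.*

An *exponential sum* is a finite sum $\sum_l a_le^{\zeta_lt}$ with real coefficients and exponents. By Rolle's theorem, a nonzero sum with at most $M$ terms has fewer than $M$ real zeros.

Step 1 proves Theorem 1. Step 2 estimates $\Pi$, and Steps 3–7 estimate $D$.

**Step 1.** We prove (4).

*Proof* Let $\chi_k(y)$ be the indicator of $H(y)\ne H(y-2v_k)$, and put

$$\psi_k(y)=\sum_{t=0}^{p-1}\Big(1-\frac tp\Big)\chi_k(y-2tv_k).$$

By (a), $0\le\psi_k\le D$ and

$$\psi_k(y)-\psi_k(y-2v_k)=\chi_k(y)-\frac1p\sum_{t=1}^{p}\chi_k(y-2tv_k)\ge\chi_k(y)-\frac Dp.\tag{5}$$

Let $Y=\sum_l\xi_lv_l$, and let $Y_k^\pm$ be its value with $\xi_k$ set to $\pm1$. Then $Y_k^-=Y_k^+-2v_k$. From (5) and $\mathbb E\xi_k=0$,

$$\mathbb P\big(h(\xi)\ne h(\xi^{(k)})\big)=\mathbb E\chi_k(Y_k^+)\le\frac Dp+\mathbb E\big[\psi_k(Y_k^+)-\psi_k(Y_k^-)\big]=\frac Dp+\mathbb E\big[\xi_k(2\psi_k(Y)-D)\big].$$

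The vector $(2\psi_k(y)-D)_{k\le p}$ is determined by the array in (b). It therefore lies in a fixed set $A\subset[-D,D]^p$ with at most $\Pi$ elements. Summing over $k$ gives

$$\mathrm{AS}(h)\le D+\mathbb E\max_{a\in A}\xi\cdot a.$$

We finish with the usual maximal inequality (Massart 2000). For every $\theta>0$,

$$\mathbb E\max_{a\in A}\xi\cdot a\le\frac1\theta\ln\sum_{a\in A}\mathbb Ee^{\theta\xi\cdot a}\le\frac{\ln\Pi}\theta+\frac{\theta pD^2}2.$$

The infimum of the right side is $D\sqrt{2p\ln\Pi}$. $\square$

From now on $H$ is given by (1). We assume $q\le p$, since otherwise Theorem 2 follows from $\mathrm{AS}(h)\le p$.

**Step 2.** We show that $\ln\Pi\le Cq\ln p$ for tanh and logistic networks with arbitrary weights, and that $\ln\Pi\le C(q^4+q\ln p)$ under (A3).

*Proof* The array consists of the signs of $m=p(p+1)$ translates of $\Phi$. In the first case, substitute $u_i=e^{y_i}$ for logistic nodes or $u_i=e^{2y_i}$ for tanh nodes. After multiplication by its positive denominators, each translate is a polynomial of degree at most $q$ in $u$. Lemma 1 gives $\Pi\le(8em)^q$.

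Under (A3), each node is a polynomial of degree at most 2 in its argument $z$ and two auxiliary functions. These are $(1+z^2)^{-1}$ and $\arctan z$, or a Gaussian and its integral. They satisfy the hypothesis of Lemma 2(a). Any $q$ translates involve at most $2q^2$ such functions, so Lemma 2 gives $\Pi\le2^{Cq^4}(m+1)^q$. $\square$

To estimate $D$, fix $y$ and $k$ and write

$$\varphi(t)=\Phi(y+2tv_k)=c_0+\sum_ic_i\,g(\beta_i+\omega_it).\tag{6}$$

We absorb the terms with $\omega_i=0$ into $c_0$, leaving at most $q$ terms. Under (A1) and (A2) we may take $g=\sigma$. Each slope $\omega_i$ is then $2w_{ik}$ or $4w_{ik}$, so it inherits the assumption on the hidden weights.

If $\varphi'$ has at most $s$ sign changes, then $\varphi$ has at most $s+1$ intervals of monotonicity. Hence $\operatorname{sgn}\varphi$ changes at most $s+1$ times.

**Step 3.** We show that $D\le6q$ under (A3).

*Proof* For arctan, $\varphi'$ is rational with numerator of degree at most $2q-2$.

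Strict sign changes persist under small perturbations. Thus Lemma 3 also bounds the sign changes of any pointwise limit of combinations of $n$ Gaussians, with no condition on the variances. For erf, $\varphi'$ is such a combination with $n=q$.

For GELU, $g''=\phi-\phi''$, where $\phi$ is the standard Gaussian density. Approximating $\phi''$ by a second difference shows that $\varphi''$ is such a limit with $n=3q$. Therefore $\varphi'$ has at most $6q-1$ sign changes. $\square$

**Step 4.** We show that $D\le2^{r+2}q$ under (A2).

*Proof* We iterate a use of the argument principle due to Petrov (1986). Write $|\omega_i|=n_i2^{-j_i}$, with $n_i$ odd and $n_i<2^r$. For $j\in\mathbb Z$, put $a=\pi2^j$ and

$$F_j(z)=\frac{\varphi(z+\mathrm ia)-\varphi(z-\mathrm ia)}{2\mathrm i}.$$

This function is meromorphic and real on the real axis. Away from poles,

$$\operatorname{Re}F_j(x+\mathrm ia)=\tfrac12F_{j+1}(x),\qquad x\in\mathbb R.\tag{7}$$

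Node $i$ has period $2\pi\mathrm i/|\omega_i|$, so it contributes nothing to $F_j$ when $j\ge j_i$. Its poles are simple and lie on one vertical line, at heights that are odd multiples of $\pi/|\omega_i|$. For $j<j_i$, the number $a|\omega_i|/\pi=n_i2^{j-j_i}$ is not an integer. The node then gives $F_j$ no real pole, and at most $4n_i2^{j-j_i}$ poles in the strip $|\operatorname{Im}z|\le a$. If $P_j$ counts the poles of $F_j$ in that strip, then

$$\sum_jP_j\le4\sum_in_i.\tag{8}$$

Let $Z_j$ be the number of distinct real zeros of $F_j$, with $Z_j=0$ if $F_j\equiv0$. We claim that

$$Z_j\le Z_{j+1}+P_j.\tag{9}$$

Assume $F_j\not\equiv0$. Expanding the nodes in geometric series shows that $F_j'/F_j$ tends to a negative real constant as $\operatorname{Re}z\to+\infty$, and to a positive one as $\operatorname{Re}z\to-\infty$, uniformly in the strip. In particular, $F_j$ has finitely many zeros there.

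For large $X$, follow the path from $X$ up to $X+\mathrm ia$, left to $-X+\mathrm ia$, and down to $-X$. On the top side, pass above each pole and below each zero along small semicircles. The argument of $F_j$ strictly decreases on both vertical sides and on all the semicircles.

Apply the argument principle to this path together with its mirror image. Along the path, the argument increases in total by at least $\pi(Z_j-P_j)$, and it starts and ends in $\pi\mathbb Z$. It therefore passes at least $Z_j-P_j$ levels in $\frac\pi2+\pi\mathbb Z$. Just after the last visit to such a level, the argument exceeds that level. The visit must thus lie on a straight part of the top side. By (7), it gives a real zero of $F_{j+1}$ and shows that $F_{j+1}\not\equiv0$. Different levels give different zeros, which proves (9).

For large $j$ we have $F_j\equiv0$. Hence (8) and (9) give $Z_j\le4\sum_in_i$ for every $j$. As $j\to-\infty$, $F_j/(\pi2^j)$ converges pointwise to $\varphi'$. So $\varphi'$ has at most $4\sum_in_i$ sign changes, and $D\le4\sum_in_i+1\le2^{r+2}q$. $\square$

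Under (A1) the slopes need not be commensurable. We instead compare $\varphi$ with a short exponential sum. Steps 5 and 6 control the cancellations that could spoil this comparison.

**Step 5.** Let $L\ge3$ and $B\ge6q^2\ln(2L)$. Let $S_n=\sum_ia_iu_i^n$ have at most $q$ terms, with $a_i\in\mathbb R$ and $0<u_i\le e^{-B}$. We show that for any integers $1\le n_1<\dots<n_q\le L$,

$$\sum_{n>n_q}|S_n|\le2e^{-B/2}\max_l|S_{n_l}|.\tag{10}$$

*Proof* Merge equal $u_i$, so that $u_1>\dots>u_s$ with $s\le q$. Fix $n>n_q$ and solve

$$u_i^n=\sum_{l=1}^sx_lu_i^{n_l},\qquad 1\le i\le s.$$

By Cramer's rule, $x_l$ is, up to sign, a ratio of generalized Vandermonde determinants. It is thus a ratio of Schur polynomials $\mathsf s_\mu(u)/\mathsf s_\lambda(u)$. The denominator corresponds to the exponents $n_1,\dots,n_s$, and the numerator to the same exponents with $n_l$ replaced by $n$. This replacement weakly increases each exponent in sorted order, with total increase $n-n_l$.

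Schur polynomials have nonnegative integer coefficients. For ordered positive variables, the largest monomial of $\mathsf s_\mu$ is the leading one, $u^\mu$. Hence

$$u^\mu\le\mathsf s_\mu(u)\le\mathsf s_\mu(1,\dots,1)\,u^\mu,$$

and likewise for $\lambda$ (see Khare and Tao 2021). Weyl's dimension formula gives $\mathsf s_\mu(1,\dots,1)\le n^{q^2}$. Therefore $|x_l|\le n^{q^2}e^{-B(n-n_q)}$.

Now $S_n=\sum_lx_lS_{n_l}$. With $j=n-n_q$ we have $n\le2Lj$, so

$$|S_n|\le q(2Lj)^{q^2}e^{-Bj}\max_l|S_{n_l}|\le e^{-Bj/2}\max_l|S_{n_l}|.$$

Summing over $j\ge1$ gives (10). $\square$

**Step 6.** Let $U\not\equiv0$ and $W$ be exponential sums with at most $M\ge2$ terms altogether. Suppose that every exponent of $U$ differs from every exponent of $W$ by at least $\gamma\in(0,1]$. We show that, for a sufficiently large absolute constant $C_0$ and

$$\epsilon=(\gamma/2)^{C_0M^3},\tag{11}$$

the inequality $|U(t)+W(t)|\le\epsilon|U(t)|$ holds for at most $11M^2$ integers $t$.

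*Proof* We first record two elementary estimates of the type studied by Turán (1984). They apply to any exponential sum $G$ with at most $M$ terms.

(E1) *If the exponents lie in $[0,M]$, the maxima of $|G|$ on adjacent unit intervals differ by a factor of at most $e^{2M^2}$.*

Indeed, the values at steps of $\pm1/M$ satisfy a linear recurrence of order at most $M$, with characteristic roots in $(0,e]$. In absolute value, each is at most $4^M$ times the largest of the preceding $M$. Apply this $M$ times.

(E2) *Suppose that the exponents lie in $[-Z,Z]$, where $Z\ge M^2$, and that $G=G_1+G_2$, where the exponents of the two parts are at least $\gamma$ apart. Then on every unit interval*

$$\max|G_1|\le(12Z/\gamma)^{M^2}\max|G|.$$

We may assume that both parts are nonzero. Given $t$ in the interval, choose $d=\pm1/Z$ pointing towards its farther endpoint. Let $\tau_l$ and $\tilde\tau_j$ be the numbers $e^{d\zeta}$ for the exponents $\zeta$ of $G_1$ and $G_2$, respectively. The polynomial

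$$R(\tau)=\prod_j\Big(1-\prod_l\frac{\tau-\tau_l}{\tilde\tau_j-\tau_l}\Big)=\sum_\nu R_\nu\tau^\nu$$

equals 1 at each $\tau_l$ and 0 at each $\tilde\tau_j$. Thus $G_1(t)=\sum_\nu R_\nu G(t+\nu d)$. Its degree is at most $M^2/4$, so these points stay in the interval. Since $\tau_l\le e$ and $|\tilde\tau_j-\tau_l|\ge\gamma/(eZ)$, we have $\sum_\nu|R_\nu|\le(12Z/\gamma)^{M^2}$. This proves (E2).

Now put $G=U+W$ and collect equal terms. Take $Z=C_1M^3$, with $C_1\ge8$ so large that

$$(M+1)(24Z)^{M^2}\le e^Z.\tag{12}$$

Split the exponents of $G$ into blocks at all gaps larger than 1. Block $b$ lies in an interval $[\zeta_b,\zeta_b+M]$. Let $G_b$ be its part of $G$, and put

$$m_b(t)=\ln\max_{0\le s\le1}e^{-\zeta_bs}|G_b(t+s)|.$$

By (E1), $|m_b(t+1)-m_b(t)-\zeta_b|\le2M^2$.

Call two blocks *far* if $\Delta=|\zeta_b-\zeta_{b'}|\ge Z$. For such a pair, $m_b-m_{b'}$ is monotone on the integers, with steps of size at least $\Delta/2$. Hence $|m_b-m_{b'}|<2\Delta$ at no more than nine integers. Call an integer *regular* if this happens for no far pair. At most $9M^2$ integers are not regular.

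Fix a regular $t$. Let block $*$ maximize $m_b(t)$, with maximum $m$, and define

$$\|F\|=\max_{0\le s\le1}e^{-\zeta_*s}|F(t+s)|.$$

We have $\|G_b\|\le e^{m_b(t)+|\zeta_b-\zeta_*|}$. This bound is at most $e^{m-Z}$ for blocks far from $*$, and at most $e^{m+Z}$ for all blocks.

Apply (E2), with $2Z$ and separation 1, to the sum of the blocks not far from $*$, after subtracting $\zeta_*$ from their exponents. That sum has norm at least $(24Z)^{-M^2}e^m$. Subtracting the far blocks and using (12) gives $\|G\|\ge e^{m-Z}$.

Next apply (E2) within each block, after subtracting $\zeta_b$, to the terms belonging to $U$. We obtain

$$\|U\|\le M(12Z/\gamma)^{M^2}e^{m+Z}\le M(12Z/\gamma)^{M^2}e^{2Z}\|G\|<\epsilon^{-1}\|G\|$$

when $C_0$ is large enough. Therefore the closed set $T=\{|G|\le\epsilon|U|\}$ does not contain $[t,t+1]$.

If this regular $t$ belongs to $T$, then $[t,t+1)$ contains a boundary point of $T$. Each boundary point is a zero of one of the two nonzero sums $G\pm\epsilon U$, so there are at most $2M$ of them. Thus $T$ contains at most $9M^2+2M\le11M^2$ integers. $\square$

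**Step 7.** We show that $D\le(2q)^C\delta^{-1}\ln(2/\delta)$ under (A1).

*Proof* Let $L$ be the $2q^2$-th prime, so that $3\le L\le4q^4$, and put $M=qL+1$.

*Grouping the slopes.* To each pair $(i,n)$ with $1\le n\le L$, attach the number $\ln(n|\omega_i|)$. These numbers have fewer than $M^2$ mutual distances. Hence, for some $\eta=2^{-j}/(4L^2)$ with $0\le j\le M^2$, no distance lies in $(\eta,2\eta]$. Being within distance $\eta$ is then an equivalence relation on the pairs. We call its classes *bands*.

Put nodes $i,i'$ in the same *cluster* if $(i,1)$ and $(i',1)$ lie in the same band. Number the clusters $K_1,K_2,\dots$ by increasing $|\omega_i|$. Every band is a union of sets $K_a\times\{n\}$. Since $|\omega_i|\ge\delta$, values $n|\omega_i|$ from different bands differ by at least

$$\gamma=\delta\,2^{-M^2}/(4L^2),$$

and all these values are at least $\gamma$.

*Choosing primes.* We construct, for each cluster $K_a$, a set $Q_a$ of $q$ primes not exceeding $L$ with the following property:

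(P) If $n\in Q_a$ and a different set $K_{a'}\times\{n'\}$ lies in the band of $K_a\times\{n\}$, then $n'>\max Q_{a'}$.

Divide the first $2q^2$ primes into consecutive batches of $2q$, and assign batch $a$ to $K_a$. Say that a later cluster $K_{a'}$ *spoils* a prime $n$ of this batch if some $K_{a'}\times\{n'\}$ lies in the band of $K_a\times\{n\}$. For fixed $i\in K_a$ and $i'\in K_{a'}$, this means

$$\big|\ln(n/n')-\ln|\omega_{i'}/\omega_i|\big|\le\eta.$$

As $\ln|\omega_{i'}/\omega_i|>2\eta$, we have $n'<n$, so $n/n'$ is in lowest terms. Two different spoiled primes would give distinct fractions whose logarithms differ by at most $2\eta$. However, distinct fractions with numerators and denominators at most $L$ have logarithms at least $L^{-2}>2\eta$ apart. Each later cluster therefore spoils at most one prime of the batch.

Let $Q_a$ consist of $q$ unspoiled primes of batch $a$. In (P), the case $a'>a$ is excluded by this choice. The case $a'=a$ is excluded because $|\ln(n/n')|\ge1/L>\eta$. Thus $a'<a$, which forces $n'>n>\max Q_{a'}$. This proves (P).

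*Truncating the series.* Take $\epsilon$ from (11), and put

$$B=6q^2\ln(2L)+2\ln(4q/\epsilon)\le(2q)^C\ln(2/\delta).$$

Discard the integers $t$ for which $|\beta_i+\omega_it|<B$ for some $i$. There are at most $q(2B/\delta+1)$ of them. The others lie in at most $q+1$ intervals, on each of which every $\beta_i+\omega_it$ has constant sign and absolute value at least $B$.

On one such interval, $u_i(t)=e^{-|\beta_i+\omega_it|}\le e^{-B}$ is an exponential with exponent $\pm\omega_i$. Each node equals $u_i/(1+u_i)$ or $1-u_i/(1+u_i)$. For suitable constants $d_0$ and $d_i=\pm c_i$, we therefore have

$$\varphi(t)=d_0+\sum_a\sum_{n\ge1}(-1)^{n-1}S_{a,n}(t),\qquad S_{a,n}(t)=\sum_{i\in K_a}d_iu_i(t)^n.$$

Let $G$ be this series truncated at $n=L$. It is an exponential sum with at most $M$ terms. For $n\in Q_a$, let $G_{a,n}$ be the part of $G$ coming from the band of $K_a\times\{n\}$. Its exponents are at least $\gamma$ away from the remaining exponents of $G$.

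Put $\mu(t)=\max_a\max_{n\in Q_a}|S_{a,n}(t)|$. Applying Step 5 to each cluster gives

$$\sum_a\sum_{n>\max Q_a}|S_{a,n}(t)|\le2qe^{-B/2}\mu(t)\le\tfrac12\epsilon\mu(t).\tag{13}$$

In particular, $|\varphi(t)-G(t)|\le\epsilon\mu(t)/2$. Let $(a,n)$ attain $\mu(t)$. By (P), all the other terms of $G_{a,n}$ occur in (13), so $|G_{a,n}(t)|\ge\mu(t)/2$. Hence

$$|\varphi(t)-G(t)|\le\epsilon\max_a\max_{n\in Q_a}|G_{a,n}(t)|.\tag{14}$$

*Counting sign changes.* If every $G_{a,n}$ vanishes identically, then (14) gives $\varphi=G$ on the interval. Otherwise, apply Step 6 with $U=G_{a,n}$ and $W=G-U$ to each of the at most $q^2$ nonzero parts. Except at $11q^2M^2$ integers, $|G|$ strictly exceeds the right side of (14), and so $\operatorname{sgn}\varphi=\operatorname{sgn}G$. Discard these exceptional integers too.

The function $\operatorname{sgn}G$ changes at most $2M$ times, and each discarded integer accounts for at most two further changes. Summing over the intervals gives

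$$D\le2q\Big(\frac{2B}\delta+1\Big)+(q+1)\big(22q^2M^2+2M+1\big)\le(2q)^C\,\frac{\ln(2/\delta)}\delta.\qquad\square$$

Substituting Step 2 into (4), together with Steps 7, 4 and 3, proves parts (i), (ii) and (iii) of Theorem 2, respectively.

## References

Anthony M, Bartlett PL (1999) Neural network learning: theoretical foundations. Cambridge University Press, Cambridge

Basu S, Bhatnagar N, Gopalan P, Lipton RJ (2008) Polynomials that sign represent parity and Descartes' rule of signs. Comput Complex 17:377–406

DasGupta B, Schnitger G (1996) Analog versus discrete neural networks. Neural Comput 8:805–818

Fan Q, Wu W, Zurada JM (2016) Convergence of batch gradient learning with smoothing regularization and adaptive momentum for neural networks. SpringerPlus 5:295

Gabrielov A, Vorobjov N (2004) Complexity of computations with Pfaffian and Noetherian functions. In: Normal forms, bifurcations and finiteness problems in differential equations. Kluwer, Dordrecht, pp 211–250

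Goldberg PW, Jerrum MR (1995) Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Mach Learn 18:131–148

Gotsman C, Linial N (1994) Spectral properties of threshold functions. Combinatorica 14:35–50

Kalai AT, Klivans AR, Mansour Y, Servedio RA (2008) Agnostically learning halfspaces. SIAM J Comput 37:1777–1805

Kalai AT, Moitra A, Valiant G (2010) Efficiently learning mixtures of two Gaussians. In: Proceedings of STOC 2010

Kane DM (2014) The average sensitivity of an intersection of half spaces. In: Proceedings of STOC 2014

Karpinski M, Macintyre A (1997) Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. J Comput Syst Sci 54:169–176

Khare A, Tao T (2021) On the sign patterns of entrywise positivity preservers in fixed dimension. Am J Math 143:1863–1929

Khovanskii AG (1991) Fewnomials. American Mathematical Society, Providence

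Koiran P (1996) VC dimension in circuit complexity. In: Proceedings of the 11th IEEE conference on computational complexity

Li J, Reichman D, Williams R, Wu T (2026) New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910

Maass W, Schnitger G, Sontag ED (1991) On the computational power of sigmoid versus Boolean threshold circuits. In: Proceedings of FOCS 1991

Massart P (2000) Some applications of concentration inequalities to statistics. Ann Fac Sci Toulouse Math 9:245–303

O'Neil PE (1971) Hyperplane cuts of an $n$-cube. Discrete Math 1:193–195

Paturi R, Saks ME (1994) Approximating threshold circuits by rational functions. Inf Comput 112:257–272

Peres Y (2004) Noise stability of weighted majority. arXiv:math/0412377

Petrov GS (1986) Elliptic integrals and their nonoscillation. Funct Anal Appl 20:37–40

Reed R (1993) Pruning algorithms: a survey. IEEE Trans Neural Netw 4:740–747

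Setiono R (1997) On the solution of the parity problem by a single hidden layer feedforward neural network. Neurocomputing 16:225–235

Siu KY, Roychowdhury VP, Kailath T (1994) Rational approximation techniques for analysis of neural networks. IEEE Trans Inf Theory 40:455–466

Sontag ED (1992) Feedforward nets for interpolation and classification. J Comput Syst Sci 45:20–48

Stork DG, Allen JD (1992) How to solve the $N$-bit parity problem with two hidden units. Neural Netw 5:923–926

Turán P (1984) On a new method of analysis and its applications. Wiley, New York

Warren HE (1968) Lower bounds for approximation by nonlinear manifolds. Trans Am Math Soc 133:167–178

Wu W, Fan Q, Zurada JM et al (2014) Batch gradient method with smoothing $L_{1/2}$ regularization for training of feedforward neural networks. Neural Netw 50:72–78
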